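# The Optimal Bias of Zero-Shot Diffusion Samplers under Random Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-shot sampler uses an unconditional diffusion model to sample a posterior distribution without retraining. Liang, Ju, Liang and Shroff bounded the KL bias of such samplers and minimized their bound within one family of null-space updates. We ask how small the bias can be over all efficient samplers. For $p$ Gaussian measurements, we answer in terms of the model's denoising loss, viewed as a function of the signal-to-noise ratio. We design a variant of DDPM that skips intervals of noise levels by using the measurement residual in place of fresh noise. We bound its bias for every prior with a finite second moment and every learned denoiser. When $p$ is small compared with the dimension, its bias per measurement is at most an explicit sum over the jumps of the loss curve. No sampler making $e^{o(p)}$ denoiser calls can improve on this sum in the worst case. In particular, the optimal bias is $o(p)$ exactly when the curve is continuous. When $p$ is proportional to the dimension, we give upper and lower bounds, and a slope condition on the curve alone guarantees bias $o(p)$. No log-concavity, independence or Lipschitz continuity is assumed.

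## 1 Introduction

Denoising diffusion probabilistic models (DDPMs) [2] are widely used as priors in inverse problems. The model is trained once on a distribution $Q_0$. A user later observes noisy linear measurements of a new signal and wants a sample from the posterior. *Zero-shot* samplers such as DDNM [3], DPS [4] and ΠGDM [5] do this by modifying the reverse process, with no further training.

These samplers do not follow the true conditional score. Liang, Ju, Liang and Shroff [1] showed that the accumulated score mismatch leaves a term in the KL bound that survives as the step size tends to zero. They then designed BO-DDNM, which minimizes this term among updates that keep the unconditional score on the null space of the measurement matrix. Their bound on the remaining bias is of the order of the dimension. Some error must remain in general, because posterior sampling is hard in the worst case [6].

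This leaves two questions. (i) What is the smallest bias over *all* efficient zero-shot samplers? (ii) Which property of the prior makes bias unavoidable? We address both for Gaussian measurement matrices. The relevant property is one that is already recorded during training: the denoising loss at each noise level.

### 1.1 Our Contributions

The main technical difficulty is that a learned denoiser is controlled only on the forward process, and guidance moves its input away from that process. We construct a sampler whose analysis evaluates the denoiser only on inputs with *exactly* the forward law.

**A Sampler with a Guarantee for Every Prior:** We introduce residual-skipping DDPM (RS-DDPM). It makes fewer denoiser calls than unconditional DDPM on the same grid and uses no derivatives of the denoiser. Theorem 1 bounds its bias non-asymptotically, assuming only finite second moments.

**The Optimal Bias:** Let $v$ be the limiting loss curve and $\sigma^2$ the variance of the measurement noise. With sublinearly many measurements, the minimax bias per measurement equals
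$$
\mathcal B_0(v)=\frac12\sum_{\lambda\ \text{a jump of}\ v}\phi\left(\frac{\sigma^2+v(\lambda+)}{\sigma^2+v(\lambda)}\right),\qquad \phi(x):=x-1-\log x. \tag{1}
$$
RS-DDPM attains this value (Theorem 2), and no sampler with $e^{o(p)}$ denoiser calls beats it (Theorem 3). The irreducible bias therefore comes entirely from the discontinuous phase transitions of the diffusion.

**Linearly Many Measurements:** Theorems 2 and 3 give bounds at every measurement rate. They agree in several cases, but we do not close the gap in general. Corollary 2 shows that the bias is $o(p)$ whenever the loss curve is not too steep. To our knowledge, a guarantee under such a condition was previously available only for i.i.d. priors with exact denoisers [12].

### 1.2 Related Work

**Zero-Shot Samplers:** The bias of particular samplers is studied in [1, 27]. The samplers of [10, 11] are consistent as computation grows without bound. Efficient posterior sampling is known under a uniform bound on tilted covariances relative to the measurement strength [7], for log-concave priors [8], and for Bernoulli–Gaussian priors [9]. These results give stronger accuracy than ours for restricted priors. Closest to our upper bound is the work of Cui, Yu and Liu [12]. They obtain KL error $o(d)$ for bounded i.i.d. priors below the threshold of approximate message passing (AMP).

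**Lower Bounds:** Worst-case hardness is proved in [6, 7, 13], without identifying the size of the optimal bias. Query lower bounds for unconditional sampling with approximate scores appear in [14]. Ghio et al. [15] argue that first-order phase transitions make a denoiser hard to compute. In our lower bound an accurate denoiser is supplied, and the transition obstructs conditioning instead. Our hard priors are tree codes in the spirit of the generalized random energy model [23]. Jumps in the MMSE of random codes are described in [24].

**Techniques:** Our update is related to AMP [16, 17], whose analysis for non-separable denoisers assumes Lipschitz continuity [18]. We use Bolthausen's Gaussian conditioning [19]. Lemma 2 is one side of the replica formula, which was proved for i.i.d. priors in [20, 21]. Its proof adds one measurement at a time, as in [20]. Steering DDPM through its noise has been explored empirically in [25].

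## 2 Problem Setup

### 2.1 Background of DDPMs

**Forward Process:** Let $X\sim Q_0$ in $\mathbb R^d$, scaled so that $\mathbb E\|X\|^2$ is of order one. We index noise levels by the signal-to-noise ratio $t$, as in [26], and write
$$U_t=tX+B_t,$$
where $B$ is a standard Brownian motion. Up to scaling, $U_t$ is the usual DDPM variable with $\bar\alpha/(1-\bar\alpha)=t$. Let $m_t=\mathbb E[X\mid U_t]$ and $\mathrm{mmse}(t)=\mathbb E\|X-m_t\|^2$.

**Reverse Process:** A trained model is a family of measurable denoisers $D_0,\dots,D_{T-1}:\mathbb R^d\to\mathbb R^d$. By Tweedie's formula, this is equivalent to a family of score estimates. Define
$$
L_t=\|X-D_t(U_t)\|^2,\qquad \ell_t=\mathbb EL_t,\qquad \varepsilon_t^2=\ell_t-\mathrm{mmse}(t),\qquad \varepsilon^2=\sum_{t<T}\varepsilon_t^2 .
$$
Thus $\ell_t$ is the population training loss, and $\varepsilon_t$ is the $L^2$ estimation error. DDPM starts at $u=0$ and moves from time $t$ to time $t+1$ by
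$$u\leftarrow u+D_t(u)+\xi. \tag{2}$$
Throughout, $\xi$ denotes a fresh standard Gaussian vector. We fix an early-stopping variance $\delta>0$, take $T=\lceil d/\delta\rceil$, and output $u/T+\sqrt\delta\,\xi$ at time $T$.

### 2.2 Zero-Shot Conditional Sampling

**Linear Conditional Model:** We observe $H$ and
$$Y=HX+\sigma W,$$
where $\sigma>0$. The matrix $H\in\mathbb R^{p\times d}$ and the vector $W\in\mathbb R^p$ have i.i.d. $\mathcal N(0,1)$ entries, independent of $(X,B)$. A *zero-shot sampler* is any randomized algorithm that receives $(H,Y)$ and accesses the prior only through adaptive calls to the denoisers. It may know all numerical parameters, including the loss curve defined in Section 4.

**Performance Metric:** Let $Q^\delta_{H,Y}$ be the law of $X^\delta=X+\sqrt\delta\,\xi$ given $(H,Y)$, and let $\widehat P_{H,Y}$ be the law of the output. We use the same direction of KL divergence as [1]:
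$$\mathrm{Bias}=\mathbb E\,\mathrm{KL}\big(Q^\delta_{H,Y}\,\|\,\widehat P_{H,Y}\big).$$
An exact prior sampler that ignores $Y$ has bias $I(X^\delta;Y\mid H)$, which is typically of order $p$. We therefore study $\mathrm{Bias}/p$. Note that bias $o(p)$ is weaker than convergence in total variation.

## 3 Residual-Skipping DDPM

### 3.1 The Sampler

**Definition 1 (Schedule).** A schedule consists of $\gamma\in(0,1)$, an integer $1\le K\le p$, and integers $0\le t_1<\dots<t_K$ and $0=s_0<s_1<\dots<s_K$. With $a_k=s_k-s_{k-1}$ and $t_{K+1}=T$, we require $t_k+a_k\le t_{k+1}$. The integers in $\bigcup_k[t_k,t_k+a_k)$ are called *skipped*.

RS-DDPM follows (2), except that at each time $t_k$ it does the following.

1. Compute $\hat x_k=D_{t_k}(u)$ and the residual $r_k=Y-H\hat x_k$.
2. Let $\omega_k$ be the unit vector along the component of $r_k$ orthogonal to $r_1,\dots,r_{k-1}$.
3. Move directly to time $t_k+a_k$ by
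$$
u\leftarrow u+s_k\hat x_k-s_{k-1}\hat x_{k-1}+\sqrt{a_k}\,\Big[\sqrt{1-\gamma}\,H^\top\omega_k+\sqrt\gamma\,\xi\Big]. \tag{3}
$$

If the component in step 2 is zero, set $\omega_k=0$ and replace the bracket in (3) by $\xi$.

The idea is that $H^\top\omega_k$ acts as a new Gaussian observation of $X$. Once the loss has fallen to $\ell$, the measurements can supply a total signal-to-noise ratio of $p/(\sigma^2+\ell)$. The natural choice is therefore $s_k\approx p/(\sigma^2+\ell_{t_k})$.

### 3.2 Convergence Bound

On the forward process, define vectors in $\mathbb R^{d+1}$ by
$$
e_k=\big(X-D_{t_k}(U_{t_k}),\ \sigma\big),\qquad h_k=\frac{s_ke_k-s_{k-1}e_{k-1}}{\sqrt{pa_k}} . \tag{4}
$$
Let $G$ be the Gram matrix of $h_1,\dots,h_K$. It does not involve the measurements.

**Theorem 1 (RS-DDPM for a General Prior).** *Suppose that $\mathbb E\|X\|^2$ and all $\ell_t$ are finite. For every schedule and every integer $1\le b\le T$, RS-DDPM satisfies*
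$$\mathrm{Bias}\le\mathcal W_{\rm oracle}+\mathcal W_{\rm bias}+\mathcal W_{\rm skip},$$
*where*
$$
\begin{aligned}
\mathcal W_{\rm oracle}&=\frac12\sum_{t<T}\ell_t-I(X;U_T)+\frac12\ \le\ \frac{\varepsilon^2+\ell_0+1}2,\\
\mathcal W_{\rm bias}&=\frac p2\,\phi\Big(\frac{b\sigma^2}p\Big)+\frac12\sum_{t<b}\ell_t-\frac12\sum_{t\ \rm skipped}\ell_t,\\
\mathcal W_{\rm skip}&=\frac{8pK}\gamma\,\mathbb E\|G-I_K\|_F+2pK\gamma+\frac{5K^2}\gamma+\frac{b\,\ell_0}{\sqrt p}.
\end{aligned}
$$

The term $\mathcal W_{\rm oracle}$ is the usual error bound for unconditional DDPM. The first two terms of $\mathcal W_{\rm bias}$ bound the information in the measurements, and the third subtracts the information that the sampler uses. For a suitable schedule, $\mathcal W_{\rm skip}$ will be an arbitrarily small multiple of $p$.

## 4 The Optimal Asymptotic Bias

### 4.1 Technical Assumptions

Consider a sequence of priors and denoisers indexed by $n\to\infty$. The parameter $n$ is the scale of $t$ on which the loss falls. One may take $n=d$, or an intrinsic dimension of the data. We fix $\sigma$ and assume
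$$p\to\infty,\qquad p/n\to\alpha\in[0,\infty),\qquad n\delta\to0,\qquad T\le n^{O(1)} .$$

**Definition 2 (Loss Curve).** A loss curve is a function $v(\lambda)=\nu([\lambda,\infty))$, where $\nu$ is a finite measure on $[0,\infty)$. It is non-increasing and left-continuous, and its jumps are the atoms of $\nu$.

**Assumption 1 (Limiting Loss).** There is a possibly random loss curve $V$ with $\mathbb EV(0)<\infty$ for which the following holds. Call $\lambda$ *regular* if it is $0$ or a continuity point of $\mathbb EV$. For every finite set of regular points, $(L_{\lfloor n\lambda\rfloor})_\lambda$ converges in law to $(V(\lambda))_\lambda$, and the means converge.

**Assumption 2 (Estimation Error).** $\varepsilon^2=o(p)$.

Assumption 1 imposes essentially no structure. With exact denoisers and $n=d$, it holds along a subsequence of *every* sequence of priors for which $\|X\|^2$ is uniformly integrable (Lemma 5). For i.i.d. coordinates, $V$ is the deterministic scalar MMSE function. Random curves arise for mixtures. Assumption 2 concerns the training distribution only.

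### 4.2 Upper and Lower Bounds

For a loss curve $v$, put $g=1/(\sigma^2+v)$. For $\alpha>0$ define
$$
g_\alpha(\lambda)=\min\Big\{\frac\lambda\alpha,\ \inf_{\lambda'\le\lambda}\Big[g(\lambda')+\frac{\lambda-\lambda'}\alpha\Big]\Big\}.
$$
This is the largest $(1/\alpha)$-Lipschitz function below $g$ that vanishes at $0$. For $\alpha=0$, set $g_0=g$ and read $\lambda/\alpha$ as $+\infty$ for every $\lambda\ge0$. Define
$$
\mathcal I_\alpha(v)=\frac12\inf_{0<c\le\sigma^{-2}}\Big[\phi(c\sigma^2)+\int\min\{\lambda/\alpha,c\}\,d\nu\Big],
$$
$$
\mathcal B^+_\alpha(v)=\mathcal I_\alpha(v)-\frac12\int g_\alpha\,d\nu,\qquad
\mathcal B^-_\alpha(v)=\mathcal I_\alpha(v)-\frac12\int\min\{\lambda/\alpha,g(\lambda)\}\,d\nu .
$$

**Theorem 2 (Achievable Bias).** *Suppose that Assumptions 1 and 2 hold, and let $\eta>0$. There is a finite family of schedules such that RS-DDPM, run with a uniformly chosen member, satisfies*
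$$\limsup_{n\to\infty}\ \mathrm{Bias}/p\ \le\ \mathbb E\,\mathcal B_\alpha^+(V)+\eta .$$
*The schedules depend on the model only through the law of $V$. Their number and their values of $K$ do not grow with $n$. If $V$ is deterministic, one schedule suffices.*

**Theorem 3 (Unavoidable Bias).** *Let $v$ be any loss curve, and suppose that $\log n=o(p)$. For every zero-shot sampler making $e^{o(p)}$ denoiser calls, there are priors and denoisers in dimension $d\le n^4$ that satisfy Assumptions 1 and 2 with $V=v$, and for which*
$$\liminf_{n\to\infty}\ \mathrm{Bias}/p\ \ge\ \mathcal B^-_\alpha(v).$$

Theorem 3 uses no complexity assumption and allows unlimited computation between calls. Its denoisers are accurate in the sense of Assumption 2, but they are not exact.

### 4.3 Consequences

**Corollary 1 (Optimal Bias).** *Let $\log n\ll p\ll n$. Over the models satisfying Assumptions 1 and 2 with $V=v$, the minimax limiting bias per measurement of samplers making $e^{o(p)}$ calls equals $\mathcal B_0(v)$ in (1). It is zero if and only if $v$ is continuous.*

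**Corollary 2 (Linearly Many Measurements).** *Let $\alpha>0$, let Assumptions 1 and 2 hold with $V=v$, and put $\lambda_*=\inf\{\lambda:\alpha g(\lambda)\le\lambda\}$. Suppose that on $[\lambda_*,\infty)$ the curve $v$ is absolutely continuous and*
$$\alpha\,|v'|\le(\sigma^2+v)^2\quad\text{almost everywhere}. \tag{5}$$
*Then RS-DDPM with suitable schedules has $\mathrm{Bias}=o(p)$.*

For a smooth curve, (5) holds if the AMP equation $\lambda=\tau+\alpha g(\lambda)$ has a unique solution for each $\tau\ge0$. This is the property used in [12] for i.i.d. priors.

The two bounds also agree for step curves whose jumps are at least $\alpha/\sigma^2$ apart. Indeed, $g\le\sigma^{-2}$ then gives $g_\alpha=\min\{\lambda/\alpha,g\}$ at every jump. For a general curve, left-continuity shows that the gap tends to zero as $\alpha\to0$.

**Comparison with BO-DDNM:** In the limit of fine steps, the output $\hat x$ of BO-DDNM satisfies $H\hat x\sim\mathcal N(Y,\sigma^2I_p)$. For $Q_0=\mathcal N(0,I_d/d)$ and $p\ll d$, the posterior covariance of $HX$ is asymptotically $\frac{\sigma^2}{1+\sigma^2}I_p$. As $\delta\to0$, BO-DDNM therefore has bias at least $\frac p2\log(1+\sigma^2)-o(p)$, although $\mathcal B_0(v)=0$. This does not contradict the optimization in [1]. That analysis treats the measurement noise as independent of $Y$, so for $\sigma>0$ its target differs from the Bayes posterior.

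## 5 Proof Sketch of Theorems 1–3

**Step 1: Simulating the forward process (Lemma 1).** We compare the sampler with a reference process that knows $X$. Given the past, $H^\top\omega_k$ is standard Gaussian outside at most $k$ directions. The reference process resamples those directions, which gives it exactly the forward law.

**Step 2: Accounting for information (Lemma 2).** An ordinary step adds $\ell_t/2$ to the KL divergence between the two processes. A skip costs almost nothing when $G\approx I_K$. The bias is therefore at most $I(X;Y\mid H)$ minus the cost of the skipped steps, up to small errors.

**Step 3: Choosing the schedule (Lemmas 3 and 4).** The denoising error is nearly orthogonal to earlier changes in the estimate, which gives $G\approx I_K$. The total skipped length is limited by $pg$, and it grows no faster than time. These two constraints produce $g_\alpha$.

**Step 4: Proving the converse.** We represent each jump by one level of a random tree code. A sampler discovers the true word at a level only through a query that correlates with it. The measurements help only along the posterior mean of that word, and the gain is the one in $\mathcal B_\alpha^-$.

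## 6 Conclusion

For sublinearly many Gaussian measurements, the optimal bias of zero-shot diffusion sampling is determined by the jumps of the denoising loss, and a small change to DDPM attains it. It remains open to close the gap between $\mathcal B^-_\alpha$ and $\mathcal B^+_\alpha$ for $\alpha>0$, and to treat structured measurements such as inpainting masks.

# Appendix

## A Notation and Standard Facts

Logarithms are natural, and $\|\cdot\|_F$ is the Frobenius norm. We use two facts about the forward process.

- The I-MMSE identity [22] states that, if $(X,Z)$ is independent of $B$, then $\frac{d}{dt}I(X;U_t\mid Z)=\frac12\mathbb E\|X-\mathbb E[X\mid U_t,Z]\|^2$. The right side is non-increasing in $t$.
- By sufficiency, $m_t=\mathbb E[X\mid U_s,\,s\le t]$. Hence $\mathbb E\|m_{t'}-m_t\|^2=\mathrm{mmse}(t)-\mathrm{mmse}(t')$ for $t\le t'$.

For $M\ge0$ and $c>0$, the inequality $\log x\le x-1$ gives
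$$\log(1+M/\sigma^2)\le cM+\phi(c\sigma^2),\qquad\text{with equality at } c=1/(\sigma^2+M). \tag{6}$$

## B Proof of Theorem 1

### B.1 Step 1: Constructing the reference process

Let $A=[H\ \ W]\in\mathbb R^{p\times(d+1)}$. It is a standard Gaussian matrix independent of $X$, and it is a function of $(X,H,Y)$. Let $\Pi:\mathbb R^{d+1}\to\mathbb R^d$ delete the last coordinate.

The reference process starts at $0$ and visits the same times as the sampler. An ordinary step adds $X+\xi$. At time $t_k$, it computes $\hat x_k,r_k,\omega_k$ from its own state as the sampler would, and it computes $e_k,h_k$ as in (4). Note that $r_k=Ae_k$.

Let $P_k$ and $\Omega_k$ be the orthogonal projections onto $\mathrm{span}(e_1,\dots,e_k)$ and $\mathrm{span}(r_1,\dots,r_k)$. Let $f_k$ be the unit vector along $(I-P_{k-1})e_k$, with $f_k=0$ if that vector vanishes. The process then adds $a_kX+\sqrt{a_k}\,\zeta_k$, where
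$$
\zeta_k=\sqrt{1-\gamma}\ \Pi\big[(I-P_k)A^\top\omega_k+P_k\xi'\big]+\sqrt\gamma\,\xi \tag{7}
$$
and $\xi'\sim\mathcal N(0,I_{d+1})$ is fresh. If $f_k=0$, it uses $\zeta_k=\xi$.

**Lemma 1.** *Jointly with $X$, the reference process has the law of $(U_t)$ at the visited times. Almost surely, $\omega_k=0$ if and only if $f_k=0$. If $f_k\neq0$, then*
$$P_kA^\top\omega_k=\chi_kf_k,$$
*where $\chi_k>0$ and, given the past, $\chi_k^2$ is chi-squared with between $p-K+1$ and $p$ degrees of freedom.*

*Proof.* Let $\mathcal F_k$ be generated by $X$, the fresh noises used before time $t_k$, and the vectors $Af_j$ and $A^\top\omega_j$ for $j<k$. It determines the path up to time $t_k$, and also $f_k$, $P_k$ and $\Omega_{k-1}$. We show by induction that, given $\mathcal F_k$, the matrix
$$A_k=(I-\Omega_{k-1})A(I-P_{k-1})$$
is a standard Gaussian map between the ranges of the two projections. This is clear for $k=1$.

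If $f_k=0$, then $r_k$ lies in the span of the earlier residuals. So $\omega_k=0$, and nothing new about $A$ is revealed.

Suppose that $f_k\ne0$. Since $A$ maps the range of $P_{k-1}$ into that of $\Omega_{k-1}$,
$$(I-\Omega_{k-1})r_k=\langle e_k,f_k\rangle A_kf_k,\qquad\langle e_k,f_k\rangle>0 .$$
Thus $A_kf_k=\chi_k\omega_k$, where $\chi_k=\|A_kf_k\|$ has the stated law. The same inclusion of ranges gives $P_{k-1}A^\top\omega_k=0$. Hence $P_kA^\top\omega_k=\chi_kf_k$.

Given $\mathcal F_k$, knowing $Af_k$ is equivalent to knowing $A_kf_k$, which is independent of $A_k(I-P_k)$. Condition on it. Then
$$(I-P_k)A^\top\omega_k=\big(A_k(I-P_k)\big)^\top\omega_k$$
is standard Gaussian in the range of $I-P_k$. It is independent of the remaining block $A_{k+1}$, which completes the induction.

It also follows that the bracket in (7) is $\mathcal N(0,I_{d+1})$ given $\mathcal F_k$. So $\zeta_k$ is standard Gaussian and independent of $X$ and the earlier path, as required. ∎

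We may therefore write $U$ for the reference process.

### B.2 Step 2: Decomposing the KL divergence

Given $(H,Y)$, we compare two laws on triples consisting of a signal, a path and an output.

- Under the first law, $X$ is drawn from its posterior, the path is the reference process, and the output is $X+\sqrt\delta\,\xi$.
- Under the second law, the path and the output come from RS-DDPM. An auxiliary signal is then drawn from the forward-process conditional law of $X$ given $U_T$, evaluated at the final state.

The output marginals are $Q^\delta_{H,Y}$ and $\widehat P_{H,Y}$. By data processing, the expected KL divergence between the two laws bounds the bias.

Write both conditional laws of the signal as densities with respect to $Q_0$. The log-likelihood ratio is then a sum of four kinds of terms. By Lemma 1, their expectations under the first law are as follows.

- The two signal densities give $I(X;Y\mid H)-I(X;U_T)$.
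- An ordinary step at time $t$ gives $\ell_t/2$.
- The output gives $\mathbb E\|X-U_T/T\|^2/(2\delta)=d/(2\delta T)\le1/2$.
- Skip $k$ gives $\kappa_k$, the expected KL divergence between the two transition kernels.

Therefore
$$
\mathrm{Bias}\le\mathcal W_{\rm oracle}+I(X;Y\mid H)-\frac12\sum_{t\ \rm skipped}\ell_t+\sum_k\kappa_k . \tag{8}
$$
The stated bound on $\mathcal W_{\rm oracle}$ follows from the I-MMSE identity, because $\sum_{t<T}\mathrm{mmse}(t)-\int_0^T\mathrm{mmse}\le\mathrm{mmse}(0)\le\ell_0$.

### B.3 Step 3: Bounding the cost of the skips

By (4),
$$a_kX-s_k\hat x_k+s_{k-1}\hat x_{k-1}=\sqrt{pa_k}\,\Pi h_k .$$
Suppose that $f_k\ne0$, and condition also on $\xi'$. Both kernels are then Gaussian with covariance $a_k\gamma I_d$. By Lemma 1, their means differ by
$$\sqrt{a_k}\ \Pi\big[\sqrt p\,h_k-\sqrt{1-\gamma}\,\chi_kf_k+\sqrt{1-\gamma}\,P_k\xi'\big].$$
The last term has mean zero and second moment at most $K$. The first two terms equal
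$$\sqrt p\,(h_k-f_k)+\sqrt p\,(1-\sqrt{1-\gamma})f_k+\sqrt{1-\gamma}\,(\sqrt p-\chi_k)f_k .$$
Here $1-\sqrt{1-\gamma}\le\gamma$, and $\mathbb E(\sqrt p-\chi_k)^2\le\mathbb E(p-\chi_k^2)^2/p\le K+2$. By convexity of the KL divergence,
$$\kappa_k\le\frac1{2\gamma}\Big[3p\,\mathbb E\|h_k-f_k\|^2+3p\gamma^2+3(K+2)+K\Big].$$
This bound also covers the event $f_k=0$, on which the divergence is $p\|\Pi h_k\|^2/2$.

The $f_k$ are the Gram–Schmidt vectors of the $h_k$. Put $\Gamma=\sum_k\|h_k-f_k\|^2$. If $\|G-I\|_F\le1/2$, let $G=R^\top R$ be the Cholesky factorization. Since $R_{kk}\ge1+\log R_{kk}$,
$$\Gamma=\|R-I\|_F^2\le\mathrm{Tr}\,G-K-\log\det G\le\|G-I\|_F^2 .$$
Otherwise, $\langle h_k,f_k\rangle\ge0$ gives $\Gamma\le\mathrm{Tr}\,G+K\le2K+\sqrt K\|G-I\|_F$. In both cases $\Gamma\le5K\|G-I\|_F$. Hence
$$
\sum_k\kappa_k\le\frac{8pK}\gamma\mathbb E\|G-I\|_F+2pK\gamma+\frac{5K^2}\gamma . \tag{9}
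$$

### B.4 Step 4: Bounding the mutual information

**Lemma 2.** *For every prior with a finite second moment and every $b>0$,*
$$I(X;Y\mid H)\le I(X;U_b)+\frac p2\phi\Big(\frac{b\sigma^2}p\Big)+\frac{b\,\mathrm{mmse}(0)}{\sqrt p}.$$

*Proof.* In this proof, $U$ is the forward process, with $B$ independent of $(X,H,W)$. Put $c=b/p$ and $I_j(t)=I(X;Y_1,\dots,Y_j,U_t\mid H)$. Let $M_j(t)$ be the MMSE of $X$ given $(H,Y_1,\dots,Y_j,U_t)$.

Row $j+1$ of $H$ is independent of this posterior. So the conditional variance of $Y_{j+1}$ has mean $\sigma^2+M_j(t)$. The Gaussian entropy bound, Jensen's inequality and (6) give
$$I_{j+1}(t)-I_j(t)\le\tfrac12\log\big(1+M_j(t)/\sigma^2\big)\le\tfrac c2M_j(t)+\tfrac12\phi(c\sigma^2).$$
The I-MMSE identity gives $I_j(t+c)-I_j(t)\ge\frac c2M_j(t+c)$. Therefore
$$I_{j+1}(t)\le I_j(t+c)+\tfrac12\phi(c\sigma^2)+\tfrac c2\big[M_j(t)-M_j(t+c)\big].$$
Take $t=z+(p-1-j)c$, sum over $0\le j<p$, and average over $z\in[0,c\sqrt p]$. Since $0\le M_j\le\mathrm{mmse}(0)$, each bracket averages to at most $\mathrm{mmse}(0)/\sqrt p$. The lemma now follows from $I_p(z)\ge I(X;Y\mid H)$ and $I_0(z+b)\le I(X;U_b)+z\,\mathrm{mmse}(0)/2$. ∎

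For integer $b$, we have $I(X;U_b)\le\frac12\sum_{t<b}\ell_t$. Substituting Lemma 2 and (9) into (8) proves Theorem 1. ∎

## C Proof of Theorem 2

### C.1 Step 1: Regularity of the loss

**Lemma 3.** *Let Assumptions 1 and 2 hold. Let $\lambda'<\lambda$ be regular points, and put $t'=\lfloor n\lambda'\rfloor$ and $t=\lfloor n\lambda\rfloor$. Then:*

*(a) $\mathrm{mmse}(t)\to\mathbb EV(\lambda)$ and $\varepsilon_t\to0$.*

*(b) $\langle X-D_{t'}(U_{t'}),\,X-D_t(U_t)\rangle-L_t\to0$ in $L^1$.*

*(c) $L_t-\mathbb E[L_t\mid X]\to0$ in $L^1$.*

*Proof.* (a) For $\kappa>0$, monotonicity of the MMSE gives
$$\ell_t\ge\mathrm{mmse}(t)\ge\frac1\kappa\int_\lambda^{\lambda+\kappa}\ell_{\lfloor nx\rfloor}\,dx-\frac{\varepsilon^2}{\kappa n}.$$
Use $\varepsilon^2=o(n)$ and Fatou's lemma, and then let $\kappa\to0$.

(b) Let $w$ be a unit vector determined by the path up to time $t$, and put $\tau=t+\sqrt n$. The estimator $\langle w,U_\tau-U_t\rangle/\sqrt n$ shows that $\mathbb E\langle w,X-m_\tau\rangle^2\le n^{-1/2}$. Hence
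$$\mathbb E\langle w,X-m_t\rangle^2\le n^{-1/2}+\mathrm{mmse}(t)-\mathrm{mmse}(\tau).$$
The right side tends to zero, by (a) at nearby regular points. Take $w$ along $D_t(U_t)-D_{t'}(U_{t'})$, a vector that is bounded in $L^2$. The claim follows from the Cauchy–Schwarz inequality and $\varepsilon_t\to0$.

(c) Consider the information density
$$i_s=\langle U_s,X\rangle-\tfrac s2\|X\|^2-\log\int e^{\langle U_s,x\rangle-s\|x\|^2/2}\,Q_0(dx).$$
Given $X$, its gradient in $B_s$ is $X-m_s$. The Gaussian Poincaré inequality gives $\mathbb E\,\mathrm{Var}(i_s\mid X)\le s\ell_0$. By Itô's formula,
$$di_s=\tfrac12\|X-m_s\|^2\,ds+\langle X-m_s,dB_s\rangle .$$
On $[t,t+\kappa n]$, the martingale term has variance $O(n)$. So the average of $\|X-m_s\|^2$ over this interval is within $o(1)$ in $L^1$ of a function of $X$. By (a) and the Cauchy–Schwarz inequality, the limiting $L^1$ distance from this average to $L_t$ tends to zero with $\kappa$. ∎

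Statement (c) also holds at $\lambda=0$, because $L_0$ is a function of $X$. For any integers $t,t'<T$, the Cauchy–Schwarz inequality gives
$$
\mathbb E|L_t-L_{t'}|\le\Delta\big(2\sqrt{\ell_0}+\Delta\big),\qquad\Delta=\varepsilon_t+\varepsilon_{t'}+|\mathrm{mmse}(t)-\mathrm{mmse}(t')|^{1/2}. \tag{10}
$$

### C.2 Step 2: Choosing a schedule for one curve

Fix a countable dense set $\Lambda$ of regular points that contains $0$. A *plan* $S$ consists of points $0=\lambda_1<\dots<\lambda_K$ in $\Lambda$, levels $0=q_0<q_1<\dots<q_K$, and numbers $\gamma\in(0,1)$ and $c>0$. We require
$$\lambda_k^+:=\lambda_k+\alpha(q_k-q_{k-1})<\lambda_{k+1}\qquad(k<K).$$
If $\alpha=0$, we also require $c=q_1$. For large $n$, a plan gives a valid schedule through
$$t_k=\lfloor n\lambda_k\rfloor,\qquad s_k=\lceil pq_k\rceil,\qquad b=\lceil pc\rceil .$$

Define
$$q(\lambda)=\sum_{k:\lambda_k\le\lambda}\min\{(\lambda-\lambda_k)/\alpha,\ q_k-q_{k-1}\}.$$
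Let $G(S,v)$ be the matrix obtained from $G$ by substituting $q_k$ for $s_k/p$, and $\sigma^2+v(\lambda_{\max(j,k)})$ for $\langle e_j,e_k\rangle$. The limiting cost of the plan is
$$
\Psi(S,v)=\frac12\phi(c\sigma^2)+\frac12\int\big(\min\{\lambda/\alpha,c\}-q(\lambda)\big)\,d\nu+\frac{8K}\gamma\|G(S,v)-I\|_F+2K\gamma .
$$

**Lemma 4.** *For every loss curve $v$, the infimum of $\Psi(S,v)$ over plans with rational $q_k,\gamma,c$ is at most $\mathcal B_\alpha^+(v)$.*

*Proof.* The cost is continuous in $(q_k,\gamma,c)$, and the inequality constraints are strict. So we may use real values.

Fix $\kappa\in(0,1)$. Start with $\lambda_1=0$ and $q_1=g(0)$. Given round $k-1$, put
$$\tau_k=\inf\{\lambda\ge\lambda_{k-1}^+:\ g(\lambda)\ge q_{k-1}+\kappa\}.$$
Stop if $\tau_k=\infty$. Otherwise choose $\lambda_k\in\Lambda\cap(\tau_k,\tau_k+\kappa2^{-k})$ and set $q_k=g(\lambda_k)$. Each round raises the level by at least $\kappa$, and $g\le\sigma^{-2}$. So the construction stops.

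Since $q_jq_k\big(\sigma^2+v(\lambda_{\max(j,k)})\big)=q_{\min(j,k)}$, we have $G(S,v)=I$. Take $\gamma=\kappa/K$, and let $c$ attain the infimum in $\mathcal I_\alpha(v)$. For $\alpha=0$, this value is $c=g(0)=q_1$ by (6). Thus
$$\Psi(S,v)=\mathcal I_\alpha(v)-\frac12\int q\,d\nu+2\kappa .$$

The half-line is covered by three kinds of intervals:

- waiting intervals $[\lambda_{k-1}^+,\tau_k)$, on which $q>g-\kappa$;
- delays $[\tau_k,\lambda_k)$, of total length less than $\kappa$;
- skips $[\lambda_k,\lambda_k^+)$, on which $q$ has slope $1/\alpha$.

Suppose that $\alpha>0$, and fix $\lambda$. If no waiting point lies in $[0,\lambda]$, then $q(\lambda)\ge(\lambda-\kappa)/\alpha$. Otherwise let $\lambda'$ be the supremum of those points. By left-continuity,
$$q(\lambda)\ge g(\lambda')-\kappa+(\lambda-\lambda'-\kappa)/\alpha .$$
In either case, $q\ge g_\alpha-\kappa-\kappa/\alpha$.

If $\alpha=0$, the skips are empty. So $q(\lambda)\ge g(\lambda-\kappa)-\kappa$ for $\lambda>\kappa$, and $q(0)=g(0)$.

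In both cases, letting $\kappa\to0$ and using Fatou's lemma proves the claim. ∎

### C.3 Step 3: Passing to the limit

There are countably many rational plans, and each $\Psi(S,V)$ is integrable. By Lemma 4 and monotone convergence, some finite family $\mathcal S$ satisfies
$$\mathbb E\min_{S\in\mathcal S}\Psi(S,V)\le\mathbb E\,\mathcal B_\alpha^+(V)+\eta .$$
If $V$ is deterministic, one plan is enough.

Let $C_S$ be the random variable obtained from $\mathcal W_{\rm bias}+\mathcal W_{\rm skip}$ by replacing $\ell_t$ with $L_t$ and removing the expectation. We claim that
$$
\mathbb E\min_{S\in\mathcal S}\mathbb E[C_S/p\mid X]\ \longrightarrow\ \mathbb E\min_{S\in\mathcal S}\Psi(S,V). \tag{11}
$$

We first approximate $C_S/p$ by a function of finitely many losses. By Lemma 3(b), we may replace $\langle e_j,e_k\rangle$ in $G$ with $\sigma^2+L_{t_{\max(j,k)}}$. The sums in $C_S$ have $O(p)$ terms, so over them $\sum\varepsilon_t\le\sqrt{O(p)\,\varepsilon^2}=o(p)$. There are two cases.

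- Let $\alpha=0$. The sum over $t<b$ cancels the first skip exactly. Each later skip has length $o(n)$ and starts at a positive regular point. By (10) and Lemma 3(a), its sum divided by $p$ equals $(q_k-q_{k-1})L_{t_k}+o(1)$ in $L^1$.
- Let $\alpha>0$. Partition the bounded range of $t/n$ into cells of length at most $\kappa$ with regular endpoints. Replace each $L_t$ by its value at the right endpoint of its cell. By (10), Lemma 3(a) and the Cauchy–Schwarz inequality, this changes $C_S/p$ by $O(\sqrt\kappa)+o(1)$ in $L^1$. The resulting Riemann sums correspond to the integrals in $\Psi$, because $\int_x^{x'}v=\int\min\{(\lambda-x)_+,\,x'-x\}\,d\nu$.

Thus, up to an arbitrarily small $L^1$ error, $C_S/p$ is a fixed Lipschitz function of the losses at finitely many regular points. To the same accuracy, $\Psi(S,V)$ is that function of the corresponding values of $V$. By Lemma 3(c), taking the conditional expectation given $X$ changes the function by $o(1)$ in $L^1$. Assumption 1 now gives (11).

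Let $\Theta=\Theta(X)$ be a minimizer on the left side of (11). Apply Theorem 1 to each conditional prior $Q_0(\cdot\mid\Theta=S)$, with plan $S$ and the original denoisers. Since $I(X;U_T\mid\Theta)\ge I(X;U_T)-\log|\mathcal S|$, the oracle terms average to at most $\mathcal W_{\rm oracle}+\log|\mathcal S|$.

The posterior is a mixture of the posteriors of these conditional priors. The sampler uses each plan with probability $1/|\mathcal S|$. Convexity of the KL divergence therefore gives
$$\mathrm{Bias}\le\mathcal W_{\rm oracle}+2\log|\mathcal S|+\mathbb E\min_{S\in\mathcal S}\mathbb E[C_S\mid X].$$
The first two terms are $o(p)$, and (11) completes the proof. ∎

## D Proof of Theorem 3

We first treat $\nu$ with finitely many atoms $0<\lambda_1<\dots<\lambda_J$, of masses $\beta_1,\dots,\beta_J>0$. Put $\rho_k=\sigma^2+\sum_{j>k}\beta_j$, so that $g(\lambda_k)=1/\rho_{k-1}$. Fix $\kappa>0$. Constants may depend on $\nu$, $\sigma$ and $\kappa$.

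### D.1 Step 1: The prior and the denoiser

Let $d_0=n^3$ and $d=Jd_0$, and split $\mathbb R^d$ into $J$ blocks of dimension $d_0$. Take a tree of depth $J$ in which each node of depth $k-1$ has $\lceil e^{n\lambda_k\beta_k/2}\rceil=:e^{R_k}$ children. Put $R=\sum_kR_k$.

Attach an independent *word* $z\sim\mathcal N(0,I_{d_0})$ to each node other than the root, and call this collection the *code*. A leaf whose path has words $z_1,\dots,z_J$ represents the vector whose $k$-th block is $\sqrt{\beta_k/d_0}\,z_k$. The prior is uniform over the leaves. The leaf of $X$ is called *planted*, and from now on $z_k$ denotes its words.

Put $\theta_k^2=2R_k+2\log(nT)$. A word $z$ of depth $k$ *fires* on $u$ if the $k$-th block $u^{(k)}$ is nonzero and
$$\langle z,u^{(k)}\rangle\ge\theta_k\|u^{(k)}\| .$$
Starting from the root, move repeatedly to the first child that fires, and stop if there is none. Let $\mathrm{dec}(u)$ be the node reached. For every $t$, let $D_t(u)$ consist of the scaled words on the path to $\mathrm{dec}(u)$, followed by zero blocks.

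Until Step 5, probabilities include the randomness of the code.

### D.2 Step 2: Verifying the assumptions

By chi-squared tail bounds, with probability at least $1-e^{-n}$ all words have squared norm $d_0(1+O(1/n))$. Call this event $\mathcal E$. On it, every $L_t$ is at most $5v(0)$ for large $n$.

The siblings of the planted nodes are independent of $U$. At a given time, one of them fires with probability at most $\sum_ke^{R_k-\theta_k^2/2}=J/(nT)$.

For the planted word, put $\vartheta=t\beta_k/(d_0+t\beta_k)$. Gaussian regression of $z_k$ on $U_t^{(k)}$ gives
$$
\big\langle z_k,\ U_t^{(k)}/\|U_t^{(k)}\|\big\rangle\ \overset{\rm law}=\ \sqrt\vartheta\,\chi+\sqrt{1-\vartheta}\,Z, \tag{12}
$$
where $\chi^2\sim\chi^2_{d_0}$ and $Z\sim\mathcal N(0,1)$ are independent. So $z_k$ fires if $t\ge n(\lambda_k+\kappa)$, and does not fire if $t\le n(\lambda_k-\kappa)$, except with probability $e^{-\Omega(n)}$ at each time. By a union bound, with probability $1-o(1)$,
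$$
v(t/n+\kappa)-\kappa\le L_t\le v\big((t/n-\kappa)_+\big)+\kappa\quad\text{for all }t<T,\qquad|L_0-v(0)|\le\kappa . \tag{13}
$$

Assumption 2 needs a sharper estimate. Outside an event of probability $e^{-\Omega(n)}$, we have $|Z|\le\sqrt n$ and $\chi\ge\sqrt{d_0}-2\sqrt n$. If the right side of (12) is then below $\theta_k$, we get $\sqrt\vartheta\,(\sqrt{d_0}-3\sqrt n)<\theta_k-Z$. This implies
$$t\beta_k\le\big(1+O(1/n)\big)(\theta_k-Z)^2 .$$
Summing over $t$ gives
$$\beta_k\sum_{t<T}\mathbb P(z_k\text{ does not fire on }U_t)\le\theta_k^2+O(1).$$
The atoms are distinct. So at each time, the probability that $z_k$ fires while an earlier planted word does not is $e^{-\Omega(n)}$. Consequently,
$$\frac12\sum_{t<T}\mathbb E[L_t;\mathcal E]\le R+O(\log n).$$

The decoder applied to $U_T$ fails with probability $O(1/n)$. By Fano's inequality, $I(X;U_T)$ averaged over codes is at least $R-O(1)$. For each code, the I-MMSE identity gives
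$$0\le\varepsilon^2\le\sum_{t<T}\ell_t-2I(X;U_T).$$
Hence $\mathbb E[\varepsilon^2;\mathcal E]=O(\log n)=o(p)$. With probability $1-o(1)$, the code satisfies $\varepsilon^2\le\kappa p$.

### D.3 Step 3: The posterior mass of the planted leaf

Let $H_k$ be the $k$-th block of columns of $H$. Define
$$y_k=Y-\sum_{j\le k}\sqrt{\beta_j/d_0}\,H_jz_j,\qquad \Xi_k=\sigma^2I_p+\sum_{j>k}\frac{\beta_j}{d_0}H_jH_j^\top .$$
Given $H$, we have $y_k\sim\mathcal N(0,\Xi_k)$. Let $\pi_k$ be the value of this Gaussian density at $y_k$. Since $p=o(d_0)$, we have $\|\Xi_k-\rho_kI_p\|\to0$ in probability. Therefore
$$\log\pi_k=-\frac p2\log(2\pi e\rho_k)+o(p)\quad\text{in probability}.$$

Group the leaves by the depth $k$ to which they agree with the planted path. Conditionally on that path, $H$ and $Y$, group $k$ contributes at most $e^{-(R_1+\dots+R_k)}\pi_k$ in expectation to the marginal likelihood of $Y$. The planted leaf contributes $e^{-R}\pi_J$.

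By Markov's inequality, with probability $1-o(1)$ the posterior mass of the planted leaf is at least
$$
\exp\Big(-R+\min_{0\le k\le J}\Big[\sum_{j\le k}R_j+\frac p2\log\frac{\rho_k}{\sigma^2}\Big]-o(p)\Big)\ \ge\ e^{-R+p(\mathcal I_\alpha(v)-\kappa)}. \tag{14}
$$
For the last inequality, take $c=1/\rho_k$ in the definition of $\mathcal I_\alpha$ and use (6).

### D.4 Step 4: The probability of finding the planted leaf

Let $\mathcal G_k$ be generated by $H$, $Y$, the sampler's random seed, the position of the planted leaf, all words off its path, and $z_1,\dots,z_{k-1}$. Given $\mathcal G_k$, the word $z_k$ is Gaussian with covariance at most $I_{d_0}$ and mean
$$\mu_k=\sqrt{\beta_k/d_0}\ H_k^\top\,\Xi_{k-1}^{-1}\,y_{k-1}.$$
We have $\|\mu_k\|^2/p\to\beta_k/\rho_{k-1}$ in probability. So with probability $1-o(1)$, for every $k$,
$$
\big\langle z_k,\ \mu_k/\|\mu_k\|\big\rangle^2\le 2b_k,\qquad b_k:=\frac p2\Big(\frac{\beta_k}{\rho_{k-1}}+\frac\kappa J\Big). \tag{15}
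$$

Let $w$ be a $\mathcal G_k$-measurable unit vector. Choose a unit vector $w'\perp\mu_k$ such that $w\in\mathrm{span}(\mu_k,w')$. If $\langle z_k,w\rangle\ge\theta_k$ and (15) holds, then $\langle z_k,w'\rangle^2\ge2(R_k-b_k)$. Given $\mathcal G_k$, the variable $\langle z_k,w'\rangle$ is a centered Gaussian with variance at most one. So this event has conditional probability at most
$$2e^{-R_k+\min\{R_k,b_k\}}. \tag{16}$$

Count the output $\widehat X$ as a final query, and let $N=e^{o(p)}$ bound the number of queries. Define *run $k$* by running the sampler with the same seed and input, against the denoiser in which the planted node of depth $k$ never fires. The queries of run $k$ are $\mathcal G_k$-measurable.

Let $E_k$ be the event that (15) holds at depth $k$ and that $z_k$ meets the firing condition on some query of run $k$. Then $E_k\in\mathcal G_{k+1}$, and $\mathbb P(E_k\mid\mathcal G_k)$ is at most $N$ times (16).

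The real run agrees with run $k$ up to and including the first query on which $z_k$ fires. Hence, if $\mathrm{dec}(\widehat X)$ is the planted leaf and (15) holds, then every $E_k$ occurs. Conditioning successively, and using $R_k/p\to\lambda_k\beta_k/(2\alpha)$, we obtain for large $n$
$$
\mathbb P\big(\mathrm{dec}(\widehat X)\text{ is planted and (15) holds}\big)\le\exp\Big(-R+\frac p2\int\min\{\lambda/\alpha,g\}\,d\nu+\kappa p\Big). \tag{17}
$$

### D.5 Step 5: Bounding the KL divergence

Let $\mathcal A$ be the set of leaves whose own words satisfy (15) and whose posterior mass is at least the right side of (14). This set is determined by the code, $H$ and $Y$.

The vector $X^\delta$ is a rescaled copy of $U_{1/\delta}$, and $n\delta\to0$. So Steps 2–4 give
$$\mathbb P\big(\mathrm{dec}(X^\delta)\in\mathcal A\big)\to1 .$$
Given the code, $H$ and $Y$, the output $\widehat X$ is independent of the planted leaf. Dividing (17) by the lower bound in (14) therefore gives
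$$\mathbb P\big(\mathrm{dec}(\widehat X)\in\mathcal A\big)\le e^{-p(\mathcal B_\alpha^-(v)-2\kappa)}.$$

By Markov's inequality, for all large $n$ there is a fixed code in $\mathcal E$ with the following properties:

- (13) holds with probability $1-o(1)$;
- $\varepsilon^2\le\kappa p$;
- both displays above hold, with $3\kappa$ in place of $2\kappa$.

For any event $E$, data processing gives $\mathrm{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2$. Apply this to the joint laws of $(H,Y,X^\delta)$ and $(H,Y,\widehat X)$. For large $n$,
$$\mathrm{Bias}/p\ge\mathcal B_\alpha^-(v)-4\kappa . \tag{18}$$

### D.6 Step 6: General curves

The case $\nu=0$ is trivial. Otherwise, let $\nu_j$ be the image of $\nu$ under the map
$$\lambda\mapsto\lambda^{(j)}=\min\{j,\ (\lfloor j\lambda\rfloor+1)/j\},$$
and let $v_j$ be its curve. Then $v_j(0)=v(0)$, and $\nu_j\to\nu$ weakly.

The map is monotone, so $v_j(\lambda^{(j)})\ge v(\lambda)$. Also $\lambda^{(j)}\le\lambda+1/j$, and $\mathcal I_\alpha(v_j)\ge\mathcal I_\alpha(v)$ once $j\ge\alpha/\sigma^2$. Hence
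$$\liminf_j\mathcal B_\alpha^-(v_j)\ge\mathcal B_\alpha^-(v).$$

Apply Steps 1–5 to $v_j$ with $\kappa=1/j$. Let $j=j(n)$ tend to infinity slowly enough that $d\le n^4$, that (18) and $\varepsilon^2\le p/j$ hold, and that (13) fails with probability at most $1/j$. Assumption 2 then holds. Assumption 1 holds with $V=v$, by (13) and the uniform bound on the losses. Now (18) proves the theorem. ∎

## E Auxiliary Lemmas and Proofs in Section 4

### E.1 Proof of Corollary 1

For $\alpha=0$, (6) gives
$$2\mathcal B_0^+(v)=2\mathcal B_0^-(v)=\log\big(1+v(0)/\sigma^2\big)-\int g\,d\nu .$$
The first term is the total decrease of $\log(\sigma^2+v)$. The non-atomic part of $\nu$ contributes equally to the two terms.

At a jump, put $x=(\sigma^2+v(\lambda+))/(\sigma^2+v(\lambda))$. The jump contributes $-\log x$ to the first term and $1-x$ to the integral. The difference is $\phi(x)$, which is positive for $x<1$. So both bounds equal (1), and Theorems 2 and 3 give the claim. ∎

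### E.2 Proof of Corollary 2

We have $\alpha g(\lambda)>\lambda$ for $\lambda<\lambda_*$, and monotonicity of $g$ gives $\alpha g(\lambda_*)=\lambda_*$. By (5), $g$ is $(1/\alpha)$-Lipschitz on $[\lambda_*,\infty)$. So $g_\alpha(\lambda)$ equals $\lambda/\alpha$ before $\lambda_*$ and $g(\lambda)$ afterwards. Since $\nu$ has no atoms in $[\lambda_*,\infty)$,
$$\int g_\alpha\,d\nu=\int_{[0,\lambda_*)}\frac\lambda\alpha\,d\nu+\log\big(1+v(\lambda_*)/\sigma^2\big).$$
By (6), this is the value at $c=g(\lambda_*)$ of the bracket defining $\mathcal I_\alpha(v)$. Hence $\mathcal B_\alpha^+(v)\le0$. Apply Theorem 2, and let $\eta\to0$ slowly with $n$. ∎

### E.3 Lemma 5 and its proof

**Lemma 5.** *Let $n=d$ and $D_t(U_t)=m_t$. If $\|X\|^2$ is uniformly integrable, then Assumption 1 holds along a subsequence.*

*Proof.* We have $\mathrm{mmse}(t)\le d/t$. By Helly's theorem, along a subsequence $\mathrm{mmse}(\lfloor n\lambda\rfloor)$ converges to a non-increasing function $\bar v(\lambda)\le1/\lambda$, at $0$ and at every continuity point of $\bar v$.

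The losses are uniformly integrable, because $L_t\le2\|X\|^2+2\mathbb E[\|X\|^2\mid U_t]$. Pass to a further subsequence along which they converge jointly in law, at $0$ and on a countable dense set of continuity points. Their means then converge as well.

The proof of Lemma 3(b) uses only the convergence of the MMSE. For $t'<t$ corresponding to these points, it gives
$$L_{t'}-L_t=\|m_t-m_{t'}\|^2+o(1)\quad\text{in }L^1 .$$
So the limit is almost surely non-increasing. Its left-continuous extension $V$ is a loss curve, with $\mathbb EV=\bar v$ at all regular points. Finally, (10) extends the convergence from the dense set to all regular points. ∎
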